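\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\den}[1]{\operatorname{density}\left(#1\right)}
\newcommand{\expec}[1]{{\sf E}\left[#1\right]}

\begin{document}
\title{Greedy Dense Subgraphs in $G(n,1/2)$: A Proof by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
With high probability, the random graph $G(n,1/2)$ contains cliques on about $2\log n$ vertices, while the greedy clique algorithm stops at about half that size \cite{B}. Das Sarma, Deshpande and Kannan \cite{DDK} showed that a greedy algorithm that accepts some missing edges reaches $2\log n$ vertices with edge density at least $0.951$, with high probability. This note gives a simpler proof of their theorem, for the same algorithm and with the same limiting constant.

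The proof in \cite{DDK} is the only one we know, and later work on the query version of the problem quotes its result \cite{CP}. It sets a target for each step by inverting the entropy function, bounds the probability that every candidate misses the target, and multiplies the success probabilities. It then approximates the sum of the targets by an integral of the inverse entropy. The constant comes from a numerical integration, which is not displayed.

Our proof sets no targets. It rests on one observation: an extra random vertex beats the best of $m$ candidates with probability at most $1/(m+1)$. One use of Markov's inequality then controls all steps together. Counting the missing edges reduces to summing consecutive integers, and H\"older's inequality takes the place of the numerical integration. The only numerical inputs are $\ln 2$ and two values of the entropy. The extra vertex is a familiar device in geometric optimization, where it underlies Seidel's backwards analysis \cite{S} and the sampling lemma of G\"artner and Welzl \cite{GW}. Here it also shows that the algorithm can do without its partition of the vertices, which is used to obtain independence in \cite{DDK} and in the Gaussian analogue of Gamarnik and Li \cite{GL}.

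Throughout, $G=G(n,1/2)$ has vertex set $V=\{1,\dots,n\}$, each pair is an edge independently with probability $1/2$, and $n$ is sufficiently large. ``With high probability'' means with probability tending to $1$. For $S\subseteq V$, we write $\den{S}$ for the fraction of pairs in $S$ that are edges. We write $\log$ for the base $2$ logarithm, $y_+=\max(y,0)$, and
\[
H(x)=-x\log x-(1-x)\log(1-x),\qquad f(x)=1-H(x).
\]
On $[0,1/2]$ the function $f$ decreases strictly from $1$ to $0$.

Section~\ref{sec:algo} states the algorithm and proves the theorem. Section~\ref{sec:ub} recalls how large a dense subgraph can be, and Section~\ref{sec:conclusions} ends with two questions.

\section{Algorithm for finding a subgraph of density $0.951$}
\label{sec:algo}

Here is the algorithm of \cite{DDK}, with the rounding made explicit.

\begin{framed}
\noindent{\sc Greedy algorithm}\\
Input: the graph $G$.\\
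Output: a set $S$ of $k=\lceil 2\log n\rceil$ vertices.
\begin{enumerate}
\item Without looking at the edges, split $V$ into parts $V_1,\dots,V_k$ of size at least $\lfloor n/k\rfloor$. Put $S_0=\emptyset$.
\item For $i=0,\dots,k-1$, let $v_{i+1}$ be a vertex of $V_{i+1}$ with the most neighbors in $S_i$, say the one with the least label, and put $S_{i+1}=S_i\cup\{v_{i+1}\}$.
\item Output $S=S_k$.
\end{enumerate}
\end{framed}

Let $M_i$ be the number of non-neighbors of $v_{i+1}$ in $S_i$, so that $S$ has $\sum_{i<k}M_i$ missing edges. Put $x_i=(M_i-1)/i$ if $M_i\ge1$, and $x_i=0$ otherwise. We need one standard estimate \cite[Chapter 11]{CT}: for $i\geq 1$ and $0\le j\le i$,
\begin{equation}\label{eq:binomial}
\binom ij2^{-i}\ge\frac{2^{-if(j/i)}}{i+1}.
\end{equation}
It holds because $\binom ij2^{-iH(j/i)}$ is the largest of the $i+1$ probabilities in the binomial distribution with parameters $i$ and $j/i$.

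The first lemma says that a large fraction $x_i$ can occur only at a late step. It contains all the probabilistic reasoning about the algorithm.

\begin{lemma}\label{lemma:steps}
Let $\ell=\log(n/k^4)$. With probability at least $1-1/k$, every step $i$ with $M_i\ge1$ satisfies $x_i<1/2$ and $i\ge \ell/f(x_i)$.
\end{lemma}
\begin{proof}
Join an extra vertex $w$, which the algorithm does not see, to the vertices of $G$ by independent fair coins. Given $G$, the probability that $w$ has fewer than $M_i$ non-neighbors in $S_i$ is
\[
p_i=\sum_{j<M_i}\binom ij2^{-i}.
\]
Now condition instead on the edges inside $V_1\cup\dots\cup V_i$, which determine $S_i$. The vertices of $V_{i+1}\cup\{w\}$ have independent, identically distributed numbers of non-neighbors in $S_i$, and at most one of them has strictly fewer than all the others. By symmetry,
\begin{equation}\label{eq:symmetry}
\expec{p_i}\le\frac1{|V_{i+1}|+1}\le\frac kn.
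\end{equation}
Markov's inequality gives $\sum_{i<k}p_i\le k^3/n$ with probability at least $1-1/k$. Suppose that this holds and that $M_i\ge1$. Then $x_i<1/2$, since otherwise $p_i\ge1/2$. Applying \eqref{eq:binomial} to the last term of $p_i$ gives $2^{-if(x_i)}/k\le k^3/n$, that is, $if(x_i)\ge\ell$.
\end{proof}

Next we add up the missing edges. Let $d\in(0,1/2)$ be the solution of $H(d)=1/2$, and put
\[
\rho=1-\int_0^d\left(1-\frac1{4f(x)^2}\right)dx.
\]

\begin{lemma}\label{lemma:count}
On the event of Lemma~\ref{lemma:steps}, we have $\den{S}\ge\rho-o(1)$.
\end{lemma}
\begin{proof}
Fix $x\in[0,1/2)$. Since $f$ decreases, the steps with $x_i>x$ all lie in $[\ell/f(x),\,k-1]$. For $a\ge0$, the integers in $[a,k-1]$ sum to at most $(k^2-a^2)_+/2$. As $M_i\le1+ix_i$, we get
\[
\sum_{i<k}M_i\;\le\;k+\int_0^{1/2}\sum_{i:\,x_i>x}i\;dx
\;\le\;k+\frac{k^2}2\int_0^{1/2}\left(1-\frac{(\ell/k)^2}{f(x)^2}\right)_+dx.
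\]
The last integrand lies in $[0,1]$, and $\ell/k\to1/2=f(d)$, so the integral tends to $1-\rho$. Now divide by $\binom k2$.
\end{proof}

The number $\rho$ is exactly the constant $1-\frac12\int_1^2tH^{-1}(1-1/t)\,dt$ reached in \cite{DDK}. We do not use this fact, but it follows by integrating $t/2$ over the region $\{0\le x\le d,\ 1/f(x)\le t\le2\}$ in both orders. It remains to bound $\rho$.

\begin{theorem}\label{thm:main}
For all sufficiently large $n$, with probability at least $1-1/k$, the greedy algorithm returns a set $S$ of $k=\lceil2\log n\rceil$ vertices with
\[
\den{S}\ge\rho-o(1)>0.951.
\]
\end{theorem}
\begin{proof}
By the two lemmas it suffices to show $\rho>0.951$. We have $0.11<d<0.1101$, because $H(0.11)=0.4999\ldots$ and $H(0.1101)=0.5002\ldots$\,. As $s$ goes from $0$ to $1$, the function $1/f(sd)$ rises from $1$ to $2$, so we compare it with $1+s$. Put
\[
I=\int_0^1\frac{ds}{f(sd)^2},\qquad J=\int_0^1(1+s)^3f(sd)\,ds.
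\]
Then $1-\rho=d(1-I/4)$, and H\"older's inequality gives $I^{1/3}J^{2/3}\ge\int_0^1(1+s)^2\,ds=7/3$.

The function $g(s)=H(sd)\ln2+sd\ln s+s^2d^2/2$ has $g(0)=0$ and $g''(s)=d^2-d^2/(1-sd)\le0$. Hence $g(s)\ge sg(1)$ on $[0,1]$, which reads
\[
f(sd)\le1-\frac s2-\frac1{\ln2}\left(sd\ln\frac1s+\frac{s(1-s)}2\,d^2\right).
\]
Multiply by $(1+s)^3$ and integrate, using $\int_0^1s^j\ln(1/s)\,ds=1/(j+1)^2$. This gives
\[
J\le\frac{101}{40}-\frac1{\ln2}\left(\frac{973}{1200}\,d+\frac3{10}\,d^2\right)
<2.525-1.44\,(0.0891+0.0036)<2.392.
\]
Therefore $I>(7/3)^3/2.392^2>2.22$, and $1-\rho<0.1101\cdot0.445<0.049$.
\end{proof}

Theorem~\ref{thm:main} remains true without the partition, that is, when $v_{i+1}$ is a vertex of $V\setminus S_i$ with the most neighbors in $S_i$, with ties going to the least label. Only the bound $\expec{p_i}\le k/n$ in \eqref{eq:symmetry} needs another proof, and the argument of the sampling lemma \cite{GW} supplies it. Fix $i$ and let $G'=G(n+1,1/2)$. Call a vertex $w$ a \emph{winner} if it has fewer than $M_i$ non-neighbors in $S_i$, where $M_i$ and $S_i$ come from the run on $G'-w$. Each vertex is a winner with probability $\expec{p_i}$. If the run on $G'$ never picks $w$, then deleting $w$ leaves that run unchanged, so $w$ is not a winner. Thus there are at most $k$ winners, and $(n+1)\expec{p_i}\le k$.

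\section{Upper bound on the size of a subgraph of density $1-\delta$}
\label{sec:ub}

For completeness we include the complementary bound of \cite{DDK}. As there, the proof is a first moment calculation.

\begin{theorem}
Fix $0<\delta<1/2$. With high probability, every set of at least $2\log n/f(\delta)+1$ vertices of $G$ has density less than $1-\delta$. In particular, with high probability, every set of at least $2.787\log n$ vertices has density less than $0.951$.
\end{theorem}
\begin{proof}
Let $r\ge2\log n/f(\delta)+1$ and $N=\binom r2$. Give a graph on $r$ labeled vertices with $j$ missing edges the weight $\delta^j(1-\delta)^{N-j}$. The weights sum to $1$, and each graph with $j\le\delta N$ has weight at least $2^{-NH(\delta)}$. So there are at most $2^{NH(\delta)}$ such graphs, and the expected number of $r$-sets of density at least $1-\delta$ is at most
\[
\binom nr2^{-Nf(\delta)}\le\frac1{r!}\left(n\,2^{-(r-1)f(\delta)/2}\right)^r\le\frac1{r!}.
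\]
The sum over all such $r$ tends to $0$. Finally, $2/f(0.049)=2.7860\ldots$\,.
\end{proof}

Balister, Bollob\'as, Sahasrabudhe and Veremyev \cite{BBSV} showed that the factor $2/f(\delta)$ is attained: with high probability the largest set of density at least $1-\delta$ has $(2/f(\delta)+o(1))\log n$ vertices. The figure $2.784$ printed in \cite{DDK} is therefore slightly too small when the density threshold is exactly $0.951$. The corrected value also appears in \cite{CP}.

\section{Conclusions}
\label{sec:conclusions}

The proof uses a single property of the algorithm, namely that a fresh vertex is unlikely to improve on any of its choices. It does not raise the constant $\rho$. Can a polynomial time algorithm find $\lceil 2\log n\rceil$ vertices of density $\rho+\epsilon$ with high probability, for some fixed $\epsilon>0$? Questions of this kind were already posed in \cite{DDK}.

For large average submatrices of a Gaussian matrix, Bhamidi, Gamarnik and Gong \cite{BGG} proved that the corresponding greedy procedure is optimal within a class of online algorithms. Does their method give the same conclusion for $\rho$?

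\end{document}
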